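Claude

*Autonomous unpublished manuscript*

Statistics

# Spatial regression without mixing: a necessary and sufficient condition for consistent estimation

*Régression spatiale sans mélange : une condition nécessaire et suffisante d'estimation convergente*

**ABSTRACT**

We study the model $Y_i=r(X_i)+e_i$, $i\in\mathbb Z^N$, where $r$ is Lipschitz and the errors form a stationary ergodic field of finite variance, independent of the covariates and otherwise unknown. We show that $r$ can be estimated consistently if and only if no nonconstant Lipschitz function of the covariate is a Fourier–Stieltjes transform of the site. One linear estimator is consistent whenever any estimator is. For the centered regression function, it is minimax up to a constant at every design and every sample size. The condition holds for all weakly mixing covariate fields, and for these we also obtain consistency without smoothness. The sites are indispensable: every estimator that ignores them, and is consistent for independent data, fails on some mixing design.

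**RÉSUMÉ**

Nous étudions le modèle $Y_i=r(X_i)+e_i$, où $r$ est lipschitzienne et où les erreurs forment un champ stationnaire ergodique de variance finie, indépendant des covariables. Un estimateur convergent existe si et seulement si aucune fonction lipschitzienne non constante de la covariable n'est une transformée de Fourier–Stieltjes du site. Un même estimateur linéaire converge dans tous ces cas. Pour la régression centrée, il est minimax à une constante près. La connaissance des sites est indispensable.

## 1. Introduction

Nonparametric regression on a lattice has mostly been developed under mixing conditions, as in Biau and Cadre [2] and Hallin, Lu and Tran [8]. Dabo-Niang, Ternynck and Yao [5] considered a Lipschitz regression function and errors independent of the covariates. They argued that a spatial estimator should use the sites as well as the covariate values, and added a second kernel for this purpose. Their theorems require polynomial mixing and bounded joint densities, and the second kernel makes their rates slower. This leaves two questions. How much must be assumed about the dependence? Are the sites needed at all?

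Results that avoid mixing restrict the problem in other ways. Kulkarni and Posner [11] allow arbitrary designs, with conditionally independent responses. Yang [16] allows general Gaussian errors, with independent covariates. Robinson [13] treats linear error processes under conditions on the joint densities of the covariates. Cohen, Lin and Tempelman [4] study least squares in linear models with stationary noise. For a general ergodic sequence $(X_i,Y_i)$, Yakowitz et al. [15] obtain consistency when a Lipschitz constant is known, while Nobel [12] proves that no estimator is universally consistent.

We answer both questions for the model of [5]. The dependence of the errors can be arbitrary, and the design, which need not be stationary or even random, has to satisfy one condition. This condition is necessary and sufficient, and to our knowledge it is new. It covers designs on which kernel averages are inconsistent. We also prove that the sites are needed for consistency itself.

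The estimators are defined in Section 2. Section 3 contains a finite-sample minimax bound, the main result (Theorem 3.2), its consequences for stationary covariates, and the impossibility theorem for estimators that ignore the sites.

## 2. Spatial estimators of the regression function

We observe $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ on $\mathcal I_n=\{1,\dots,n\}^N$, where
$$Y_i=r(X_i)+e_i$$
and the field $e=(e_i)_{i\in\mathbb Z^N}$ is independent of the design $X=(X_i)$. Until Theorem 3.3 the design is fixed, which amounts to conditioning on it.

Put $\hat n=n^N$ and $\mathbb N=\{1,2,\dots\}$. Let $\bar Y_n$ and $\bar e_n$ be the averages over $\mathcal I_n$, and let $\mu_n$ be the empirical measure of $(X_i)_{i\in\mathcal I_n}$. Let $D$ be the closure of $\{X_i:i\in\mathbb N^N\}$.

For $t$ in the torus $\mathbb T^N$, write $\chi_t(i)=\exp(\iota\langle t,i\rangle)$, with $\iota^2=-1$. A complex measure $\nu$ on $\mathbb T^N$ has finite total variation norm $\|\nu\|$, and its Fourier–Stieltjes transform is $\hat\nu(i)=\int\chi_t(i)\,d\nu(t)$.

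For real weights on $\mathcal I_n$, set
$$S(w)=\sup_{t\in\mathbb T^N}\Big|\sum_{i\in\mathcal I_n}w_i\chi_t(i)\Big|.$$
If $\xi$ is a centered, second-order stationary field with spectral measure $F$, then
$$\mathbb E\Big(\sum_i w_i\xi_i\Big)^2=\int\Big|\sum_iw_i\chi_t(i)\Big|^2dF(t)\le S(w)^2\,\mathbb E\xi_0^2.\tag{1}$$
For $u\in\mathbb R^d$ and real weights $W$ with $\sum_iW_i=1$, set
$$B_u(W)=\sup_{\mathrm{Lip}(g)\le1}\Big|\sum_iW_ig(X_i)-g(u)\Big|.$$
Fix any $\lambda>0$, for instance $\lambda=1$, and define
$$\Delta_n(u)=\min_{\sum W_i=1}\big\{B_u(W)+\lambda S(W-\hat n^{-1})\big\},\qquad r_n(u)=\sum_{i\in\mathcal I_n}W_i(u)Y_i.\tag{2}$$
Here $W(u)$ is the minimizer of least Euclidean norm. It exists because the criterion is continuous, convex and coercive.

For almost sure uniform convergence we update the estimator less often. Let $V_m=\{X_i:i\in\mathcal I_m\}$, and let $\pi_m(u)$ be a point of $V_m$ nearest to $u$. Let $n_m$ be the first $n\ge m$ with $\max_{v\in V_m}\Delta_n(v)\le2^{-m}$. Put
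$$r_n^*(u)=r_{n_m}(\pi_m(u)),\qquad m=\max\{k:n_k\le n\},$$
and $r_n^*=0$ if there is no such $k$.

For regression functions with no smoothness we use a histogram. Let $\mathcal P_1=\{\mathbb R^d\},\mathcal P_2,\dots$ be nested finite partitions that generate the Borel sets, and put
$$U_{n,k}=\hat n^{-1}\sum_{A\in\mathcal P_k}S\big((\mathbf 1_A(X_i)-\mu_n(A))_i\big).$$
Let $k_n$ be the largest $k\le n$ with $U_{n,k}\le1/k$. On each occupied cell of $\mathcal P_{k_n}$, let $\tilde r_n$ be the average of the responses whose covariates lie in that cell.

**Remark 1.** The two terms in (2) take the place of the two kernels of [5]. The first compares covariate values, and the second depends on the sites. The second term asks the weights to resemble uniform weights at every spatial frequency, rather than to be concentrated near one site. Negative weights are allowed. None of the estimators uses the Lipschitz constant of $r$ or any information on the errors.

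## 3. Assumptions and results

Each theorem uses some of the following assumptions.

**H1:** $r$ is Lipschitz.

**H2:** $e$ is strictly stationary, ergodic and centered, with finite variance.

**H3:** the sequence $(\mu_n)$ is tight.

**H4:** if $g$ is Lipschitz and there is a complex measure $\nu$ with $g(X_i)=\hat\nu(i)$ for all $i\in\mathbb N^N$, then $g$ is constant on $D$.

**H5:** $X$ is a strictly stationary ergodic field, with marginal law $\mu$.

**H6:** for every bounded measurable $g$,
$$m^{-N}\sum_{\|h\|_\infty\le m}|\mathrm{Cov}(g(X_h),g(X_0))|\to0\quad\text{as }m\to\infty.$$

**Remarks.**

- H2 allows long memory, singular spectra and hidden periodicities. Ergodicity serves only to ensure that $\bar e_n\to0$.
- H3 holds for bounded designs. Under H5 it holds almost surely, and $D$ is then the support of $\mu$.
- H5 and H6 hold for every weakly mixing stationary field, and so under $\alpha$-mixing at any rate.
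- Theorems 3.1–3.3 and their proofs are unchanged if $\|x-y\|$ is replaced by $\omega(\|x-y\|)$, where $\omega$ is continuous, concave and increasing, with $\omega(0)=0$. This covers Hölder functions.

A field that is constant in space is stationary, so the level of $r$ cannot be estimated uniformly over stationary errors. The first theorem therefore concerns $r(u)-\mu_n(r)$. Its proof uses the modulus of continuity method of Donoho [6] (see [1] for Lipschitz classes), here with an unknown covariance. It also uses the classical description of the admissible means of a Gaussian field [10].

**Theorem 3.1.** *Fix any design, $n\ge1$, $u\in\mathbb R^d$ and $L,\sigma>0$. For an estimator $T$, let*
$$R(T)=\sup\|T-r(u)+\mu_n(r)\|_2,$$
*where the supremum is over $\mathrm{Lip}(r)\le L$ and all centered second-order stationary errors of variance at most $\sigma^2$. Then*
$$R(r_n(u)-\bar Y_n)\le\max(L,\sigma/\lambda)\,\Delta_n(u),\qquad \inf_TR(T)\ge\exp(-\tfrac12)\min(L,\sigma/\lambda)\,\Delta_n(u).$$
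*For $\lambda=\sigma/L$, the two bounds differ by a factor less than $1.65$.*

**Proof.** The error of $r_n(u)-\bar Y_n$ is
$$r_n(u)-r(u)-\bar e_n=\Big(\sum_iW_ir(X_i)-r(u)\Big)+\sum_i(W_i-\hat n^{-1})e_i.\tag{3}$$
The upper bound follows from (1).

*Duality.* Let $\mathcal B_n=\{(\mathrm{Re}\,\hat\nu(i))_{i\in\mathcal I_n}:\|\nu\|\le\lambda\}$. This set is compact and convex, and its support function is $\lambda S$. Writing $W=\hat n^{-1}+w$, we get
$$\Delta_n(u)=\inf_{\sum w_i=0}\ \sup_{\mathrm{Lip}(g)\le1,\ a\in\mathcal B_n}\Big\{g(u)-\mu_n(g)-\sum_iw_i(g(X_i)-a_i)\Big\}.$$
Only finitely many values of $g$ matter, and only up to an additive constant. The supremum is thus over a compact convex set, and the minimax theorem applies. The infimum over $w$ is $-\infty$ unless $g(X_i)-a_i$ is constant. Subtracting this constant from $g$ gives
$$\Delta_n(u)=\max\big\{g(u)-\mu_n(g):\ \mathrm{Lip}(g)\le1,\ (g(X_i))_{i\in\mathcal I_n}\in\mathcal B_n\big\}.\tag{4}$$
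The sequence $\mathrm{Re}\,\hat\nu$ is the transform of $A\mapsto\frac12(\nu(A)+\overline{\nu(-A)})$. We may therefore take $\nu$ Hermitian, so that $\hat\nu$ is real and $|\nu|$ is symmetric.

*A Gaussian error field.* Let $\nu$ be Hermitian and $\kappa>0$. Let $e$ be the real centered stationary Gaussian field with spectral measure $\kappa|\nu|$. For real $w$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_iw_i\hat\nu(i)\Big)^2\le\|\nu\|\int\Big|\sum_iw_i\chi_t(i)\Big|^2d|\nu|=\frac{\|\nu\|}{\kappa}\,\mathrm{Var}\Big(\sum_iw_ie_i\Big).$$
Thus $(\hat\nu(i))_{i\in\mathcal I_n}$ lies in the range of the covariance matrix, with squared Mahalanobis norm at most $\|\nu\|/\kappa$. The laws of $(e_i\pm c\hat\nu(i))_{i\in\mathcal I_n}$ therefore have densities $p_\pm$, with respect to a common measure, that satisfy
$$\int\sqrt{p_+p_-}\ge\exp\big(-c^2\|\nu\|/(2\kappa)\big)\quad\text{for every }n.\tag{5}$$

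*Lower bound.* Take $g,\nu$ attaining (4), and put $c=\min(L,\sigma/\lambda)$ and $\kappa=\sigma^2/\|\nu\|$. If $\nu=0$, take $e=0$. Under $r=\pm cg$ the target is $\pm c\Delta_n(u)$, and the affinity in (5) is at least $\exp(-1/2)$. The Bayes quadratic risk for equal prior weights is
$$c^2\Delta_n(u)^2\int\frac{2p_+p_-}{p_++p_-}\ \ge\ c^2\Delta_n(u)^2\Big(\int\sqrt{p_+p_-}\Big)^2,$$
by Cauchy–Schwarz. This gives the lower bound. ∎

**Theorem 3.2.** *For a fixed design satisfying H3, the following statements are equivalent.*

*(i) H4 holds.*

*(ii) For all $(r,e)$ satisfying H1–H2, $r_n(u)\to r(u)$ in $L^2$ for each $u\in D$, and almost surely $r_n^*\to r$ uniformly on compact subsets of $D$.*

*(iii) Some sequence of estimators converges in probability to $r(u)$, for all $u\in D$ and all $(r,e)$ satisfying H1–H2.*

*(iv) Whenever $r,r'$ are Lipschitz with $r-r'$ nonconstant on $D$, and $e,e'$ are strictly stationary fields, the laws of $(r(X_i)+e_i)_{i\in\mathbb N^N}$ and $(r'(X_i)+e'_i)_{i\in\mathbb N^N}$ are mutually singular.*

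No moments are assumed in (iv), so H4 is also the exact identifiability condition for heavy-tailed errors.

**Proof.** *(i) implies (ii).* We first show that $\Delta_n(u)\to0$ for $u\in D$. Let $g_n,\nu_n$ attain (4). The $g_n$ are 1-Lipschitz, and $|g_n(X_i)|\le\lambda$ on $\mathcal I_n$. Every subsequence therefore has a further subsequence along which $g_n\to g$ locally uniformly and $\nu_n\to\nu$ in the weak-star topology. Then $g(X_i)=\hat\nu(i)$ on $\mathbb N^N$, so $g$ equals a constant $c$ on $D$. Along this subsequence $g_n(u)\to c$. Also $\mu_n(g_n)\to c$, by H3 and the bound $|g_n(X_i)|\le\lambda$. Hence $\Delta_n(u)\to0$.

By the ergodic theorem, $\bar e_n\to0$ in $L^2$ and almost surely. Theorem 3.1 and (3) now give the $L^2$ convergence. Moreover, every $n_m$ is finite, and
$$\mathbb E\max_{v\in V_m}|r_{n_m}(v)-r(v)-\bar e_{n_m}|\le Cm^N2^{-m}.$$
The right side is summable, so $\max_{V_m}|r_{n_m}-r|\to0$ almost surely. Finally, $\|u-\pi_m(u)\|\to0$ uniformly on compact subsets of $D$, and $r$ is Lipschitz. This proves (ii), which clearly implies (iii).

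*If (i) fails, so do (iii) and (iv).* Let $g,\nu$ violate H4, with $\nu$ Hermitian. Subtracting the real constant $\nu(\{0\})$ from $g$, we may assume $\nu(\{0\})=0$. Let $e$ be Gaussian with spectral measure $|\nu|$. By (5), the laws of the observations under $r=g$ and $r=-g$ have an affinity bounded below uniformly in $n$. So (iv) fails. Also, no estimator is consistent under both laws at a point $u\in D$ with $g(u)\ne0$.

This field $e$ need not be ergodic. However, its spectral measure has no atom at zero, so almost all of its ergodic components are centered and satisfy H2. An estimator as in (iii) would be consistent for these components, and hence for $e$ by dominated convergence. Thus (iii) fails.

*(i) implies (iv).* The restrictions of Fourier–Stieltjes transforms to $\mathbb N^N$ form a unital Banach algebra $\mathcal B$ under pointwise multiplication. Its norm is $\|a\|_{\mathcal B}=\inf\{\|\nu\|:\hat\nu=a\text{ on }\mathbb N^N\}$, which dominates the supremum norm.

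Put $a_i=(r-r')(X_i)$. Suppose that the laws $P$ of $a+e$ and $P'$ of $e'$ are not singular. Then some probability $Q$ satisfies $Q\le KP$ and $Q\le KP'$, with $K<\infty$. For $s\ge0$, define
$$\alpha_s(i)=\int\exp(\iota sy_i)\,dQ(y),\qquad\beta_s(i)=\int\exp(\iota s(y_i-a_i))\,dQ(y).$$
We have $\beta_s(i)-1=\mathbb E[H(\exp(\iota se_i)-1)]$, where $H=(dQ/dP)(a+e)\le K$. This is a matrix coefficient of the unitary shift action. The spectral theorem therefore gives
$$\|\beta_s-1\|_{\mathcal B}\le K\,\|\exp(\iota se_0)-1\|_2,$$
and the right side tends to zero as $s\to0$. The same argument applies to $\alpha_s$, with $e'$ in place of $e$.

Choose $s_0>0$ so that both norms are at most $1/4$ for $s\le s_0$. Then $\beta_s$ is invertible in $\mathcal B$. Since $\exp(\iota sa)=\alpha_s/\beta_s$,
$$\|\exp(\iota sa)-1\|_{\mathcal B}\le2/3,\qquad0\le s\le s_0.$$
As this holds on the whole interval, $|s_0a_i|<\pi$ for all $i$. The power series of the logarithm, applied to $\exp(\iota s_0a)$, therefore converges in $\mathcal B$ to $\iota s_0a$. Thus $a\in\mathcal B$, and H4 forces $r-r'$ to be constant on $D$. ∎

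For stationary covariates, H4 becomes a condition on covariances. Call a bounded Lipschitz function $g$ *exceptional* if it is nonconstant on $D$ and
$$\mathrm{Cov}(g(X_h),g(X_0))=\sum_ka_k^2\,\chi_{t_k}(h)\quad(h\in\mathbb Z^N),\qquad a_k>0,\quad\sum_ka_k<\infty,$$
for finitely or countably many distinct frequencies $t_k$.

**Theorem 3.3.** *Assume H5. If there is no exceptional function, H4 holds almost surely. Then, under H1–H2, $r_n^*\to r$ almost surely, uniformly on compact subsets of $D$. If there is an exceptional function, no estimator is consistent in probability on $D$ for all $(r,e)$ satisfying H1–H2, even if the law of $X$ is known.*

*Each of the following conditions excludes exceptional functions.*

*(a) H6 holds.*

*(b) $D$ is connected, and for some constant $C$ the law of $(X_0,X_h)$ is at most $C\mu\otimes\mu$ for all $h\ne0$.*

*(c) $D$ is finite, and there is no nonempty $A\subsetneq D$ for which $i\mapsto\mathbf 1_A(X_i)$ is almost surely periodic in every coordinate.*

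*When $D$ is finite, (c) is also necessary.*

**Proof.** Almost surely, for every $h$, the empirical law of $(X_{i+h},X_i)$ over $\mathcal I_n$ converges weakly to the law of $(X_h,X_0)$. Fix such a realization, and suppose that $g,\nu$ violate H4. Since $|g|\le\|\nu\|$ on $D$, we may truncate $g$ and assume that it is bounded. The averages of $\chi_t$ over $\mathcal I_n$ tend to zero for $t\ne0$. Dominated convergence then gives $\mu(g)=\nu(\{0\})$ and
$$\mathbb E\,g(X_h)g(X_0)=\lim_n\hat n^{-1}\sum_{i\in\mathcal I_n}\hat\nu(i+h)\overline{\hat\nu(i)}=\sum_t|\nu(\{t\})|^2\chi_t(h).$$
Since $\sum_t|\nu(\{t\})|\le\|\nu\|$, the function $g$ is exceptional. The first assertion follows from Theorem 3.2 by conditioning on $X$.

Conversely, let $g$ be exceptional, with $\mu(g)=0$. Its spectral representation is
$$g(X_i)=\sum_kZ_k\chi_{t_k}(i),\tag{6}$$
where $Z_k$ is an eigenfunction of the shifts and $\mathbb E|Z_k|^2=a_k^2$. Ergodicity gives $|Z_k|=a_k$ and $t_k\ne0$. So $g(X_i)=\hat\nu(i)$ for the random Hermitian measure $\nu=\sum_k Z_k\delta_{t_k}$, and $|\nu|=\sum_k a_k\delta_{t_k}$ is not random. The Gaussian field used to disprove (iii) can therefore be taken independent of $X$. Bound (5) holds conditionally on $X$, hence for the joint laws, and the same argument excludes a consistent estimator.

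Under (a), the spectral measure of a centered field $g(X_i)$ has no atoms, so $g$ is not exceptional.

For (b) and (c), suppose that (6) holds. By Dirichlet's approximation theorem, for each $\epsilon>0$ there is an integer $q\ge1$ such that
$$|g(X_{i+h})-g(X_i)|\le\sum_ka_k|\chi_{t_k}(h)-1|<\epsilon\tag{7}$$
whenever $h$ is $q$ times a coordinate vector.

If $D$ is finite, a small $\epsilon$ in (7) makes $g(X_i)$ periodic, and a level set of $g$ violates (c). Conversely, a set $A$ violating (c) gives the exceptional function $\mathbf 1_A$, extended from $D$ to $\mathbb R^d$.

Under (b), let $\gamma$ be the law of $g(X_0)$. By (7), the law of $(g(X_0),g(X_0))$ is a weak limit of measures bounded by $C\gamma\otimes\gamma$. Hence $\gamma(A)\le C\gamma(A)^2$ for every Borel set $A$, so $\gamma$ has finite support. Then $g(D)$ is finite and connected, and $g$ is constant on $D$. ∎

**Remarks.**

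- If the density of $X_0$ is bounded below on a connected support, the local dependence condition of [5] implies (b). For an ergodic design, either that condition or mixing is then enough by itself.
- Take $N=1$, $\alpha/\pi$ irrational, and independent uniform phases $\phi,\phi'$. For $X_i=\cos(\phi+i\alpha)$, consistent estimation is impossible. For $X_i=\mathbf 1\{\cos(\phi+i\alpha)>0\}$, it is possible by (c). Kernel averages still fail on this second design: with $e_i=\cos(\phi'+i\alpha)$, the mean error over $\{i:X_i=1\}$ tends to $(2/\pi)\cos(\phi'-\phi)$.
- Helson [9] proved that a Fourier–Stieltjes sequence taking finitely many values on $\mathbb N$ is eventually periodic. So, for $N=1$, a deterministic design taking exactly two values permits consistent estimation if and only if it is not eventually periodic.

The next theorem gives a rate when only the covariates are mixing. For comparison, [5] assumes that the pair $(X,Y)$ is mixing with an exponent $\theta>3N$. It obtains the almost complete rate $b_n+(\log\hat n/(\hat nb_n^d\rho_n^N))^{1/2}$, where the bandwidths $b_n$ and $\rho_n$ tend to zero.

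**Theorem 3.4.** *Let $X$ be stationary, with a marginal density that is continuous and positive at $u$, and with uniformly bounded densities of $(X_0,X_h)$, $h\ne0$. Suppose that, for all finite sets $E\not\ni0$,*
$$\alpha\big(\sigma(X_0),\sigma(X_i,i\in E)\big)\le C\,\mathrm{dist}(0,E)^{-\theta},\qquad\theta\ge N(1+1/d).$$
*Then, under H1–H2,*
$$r_n(u)-r(u)=\bar e_n+O_{\mathbb P}\big((\log\hat n/\hat n)^{1/(d+2)}\big).$$

**Proof.** Let $b=(\log\hat n/\hat n)^{1/(d+2)}$, $K_i=\mathbf 1\{\|X_i-u\|\le b\}$ and $p=\mathbb EK_i\asymp b^d$. It suffices to prove
$$S(K-p)=O_{\mathbb P}(\hat npb).\tag{8}$$
Indeed, taking $t=0$ in (8) gives $\sum_i K_i=\hat np(1+O_{\mathbb P}(b))$. The weights $W_i=K_i/\sum_jK_j$ then satisfy $B_u(W)\le b$ and $S(W-\hat n^{-1})=O_{\mathbb P}(b)$. So $\Delta_n(u)=O_{\mathbb P}(b)$, and Theorem 3.1 applies conditionally on $X$.

Cut $\mathcal I_n$ into blocks $Q$ along a grid of side $\ell=\lceil p^{-1/N}\rceil$. Divide the blocks into $2^N$ parity classes, so that blocks in one class are at distance at least $\ell$. Order each class, and let $\mathcal F_Q$ be generated by the covariates in the earlier blocks of the class of $Q$.

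Put $N_Q=\sum_{i\in Q}K_i$. The density and mixing assumptions give
$$\sum_Q\mathbb EN_Q^2\le C\hat np,\qquad\mathbb E|\mathbb E(K_i\mid\mathcal F_Q)-p|\le C\ell^{-\theta}\le Cpb\quad(i\in Q).$$
The first bound implies $\sum_Q\mathbb E[N_Q\mathbf 1\{N_Q>1/b\}]\le C\hat npb$. Set
$$T_Q(t)=\mathbf 1\{N_Q\le1/b\}\sum_{i\in Q}K_i\chi_t(i).$$
These bounds show that, uniformly in $t$,
$$\sum_i(K_i-p)\chi_t(i)=\sum_Q\big(T_Q(t)-\mathbb E(T_Q(t)\mid\mathcal F_Q)\big)+O_{\mathbb P}(\hat npb).$$

Within one class, the real and imaginary parts of the sum on the right are martingales with increments bounded by $2/b$. For every $t$, their predictable variation is at most $V=\sum_Q\mathbb E(N_Q^2\mid\mathcal F_Q)=O_{\mathbb P}(\hat np)$. For such a martingale $M$, Freedman's inequality [7] gives
$$\mathbb P(|M|\ge y,\ V\le v)\le2\exp\big(-y^2/(2v+4y/b)\big).$$
With $v=A\hat np$ and $y=A\hat npb$, this is at most $2\hat n^{-cA}$ for some $c>0$.

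By Bernstein's inequality for trigonometric polynomials, the supremum over $t$ is at most twice the maximum over a grid of $O(\hat n)$ points. A union bound with $A$ large proves (8). ∎

Under H6, smoothness, additivity and finite variance can all be dropped. The result is an analogue of Stone's universal consistency theorem [14], with the loss evaluated at the observed covariates.

**Theorem 3.5.** *Assume H5–H6. Let $Y_i=\Phi(X_i,\varepsilon_i)$, where $\Phi$ is measurable and $\varepsilon$ is any stationary ergodic field independent of $X$. Let $r(x)=\mathbb E(Y_0\mid X_0=x)$. If $1\le q<\infty$ and $\mathbb E|Y_0|^q<\infty$, then*
$$\mathbb E\,\mu_n(|\tilde r_n-r|^q)\to0.$$

**Proof.** We first show that $k_n\to\infty$, by the usual argument for the uniform Wiener–Wintner theorem [3]. Let $Z_i=\mathbf 1_A(X_i)-\mu(A)$. Averaging over shifts in $\mathcal I_m$ and applying Cauchy–Schwarz gives
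$$\frac{S(Z)}{\hat n}\le\frac{Cm}{n}+\Big(m^{-2N}\sum_{h,h'\in\mathcal I_m}\Big|\hat n^{-1}\sum_{i\in\mathcal I_n}Z_{i+h}Z_{i+h'}\Big|\Big)^{1/2}.$$
Let $n\to\infty$, using the ergodic theorem, and then $m\to\infty$, using H6. Since also $\mu_n(A)\to\mu(A)$, we get $U_{n,k}\to0$ almost surely for each $k$. Hence $k_n\to\infty$ almost surely.

The partition depends only on $X$, and averaging over cells contracts the empirical $\ell^q$ norm. So $(\mathbb E\mu_n(|\tilde r_n-r|^q))^{1/q}$ is a seminorm in $\Phi$, bounded by $2\|Y_0\|_q$. By density, we may assume that $\Phi(x,\cdot)=\phi_A(\cdot)$ for $x\in A\in\mathcal P_m$, with $m$ fixed and each $\phi_A$ bounded. It then suffices to treat $q=1$.

Put $\xi_i^A=\phi_A(\varepsilon_i)-\mathbb E\phi_A(\varepsilon_0)$. On $\{k_n\ge m\}$,
$$\mu_n(|\tilde r_n-r|)=\sum_{A\in\mathcal P_m}\ \sum_{A'\in\mathcal P_{k_n},\,A'\subset A}\Big|\hat n^{-1}\sum_i\mathbf 1_{A'}(X_i)\xi_i^A\Big|.$$
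Subtract and add $\mu_n(A')$ in each indicator, and apply (1). The conditional expectation given $X$ is at most
$$k_n^{-1}\max_A\|\xi_0^A\|_2+\max_A\mathbb E|\bar\xi_n^A|,$$
which tends to zero. Bounded convergence completes the proof. ∎

An estimator $T_n(\cdot)$ *ignores the sites* if it is a symmetric function of the pairs $(X_i,Y_i)$, $i\in\mathcal I_n$. Kernel and local polynomial estimators are of this kind, with any symmetric bandwidth rule. The last theorem shows that no such estimator can replace $r_n^*$ or $\tilde r_n$. Its proof adapts the stagewise strategy of Nobel [12] to errors independent of the design.

**Theorem 3.6.** *Let $d=1$ and let $T_n$ ignore the sites. Suppose that $\mu_n(|T_n-r|)\to0$ in probability whenever $r$ is Lipschitz, the covariates are i.i.d. in $[0,1]$, and the errors are i.i.d. Laplace. Then there are a design in $[0,1]$ satisfying H5–H6 and an independent error field satisfying H2 such that, for $r=0$,*
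$$\limsup_n\ \mathbb P\big(\mu_n(|T_n-r|)>1/8\big)=1.$$
*The design can be taken mixing, in the sense of ergodic theory.*

**Proof.** *The errors.* Let $\rho(y)=\frac12\exp(-|y|)$. For $\tau'=\pm1$, put
$$\rho_{\tau'}(y)=\tfrac12\big(\rho(y-\tfrac14)+\rho(y+\tfrac14)\big)+2\tau'\big(\rho(y-\tfrac14)-\rho(y+\tfrac14)\big).$$
These are probability densities, because $\tanh(1/4)<1/4$. Let $\eta_i,\eta_i'$ be independent signs of mean $1/2$, and let $\zeta$ be an independent fair sign. Set
$$\tau_i=(-1)^{i_1}\eta_i,\qquad\tau_i'=\zeta(-1)^{i_1}\eta_i'.$$
Given these signs, draw the $e_i$ independently with densities $\rho_{\tau'_i}$. The field $e$ is a factor of the product of an ergodic two-point system and an i.i.d. field. It satisfies H2.

*The design.* We shall choose even integers $m_1<m_2<\cdots$ and sign fields $s_1,s_2,\dots$, independent of one another and of the variables above. To form $s_k$, take the sign of a moving sum of i.i.d. standard Gaussian variables over a cube. Then flip each sign independently with a probability $\delta_k\in(0,1/2)$. Given $m_k$, choose the cube so large and $\delta_k$ so small that $s_k$ is constant on $\mathcal I_{m_k}$ with probability at least $1-2^{-k}$. Define
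$$X_i=\sum_{l\ge1}3^{-l}(1+\tau_is_{l,i}).\tag{9}$$
The law of $s_l$ is invariant under a global change of sign. Hence each field $(-1)^{i_1}s_{l,i}$ is stationary, and it is finitely dependent. So $X$ is a factor of a countable product of mixing fields, and is mixing. It is independent of $e$. We take $Y_i=e_i$.

*Choice of $m_k$.* Suppose that $s_1,\dots,s_{k-1}$ have been chosen. Let $P_k$ be the model in which each $s_l$, $l\ge k$, is replaced in (9) by an independent fair sign $z_l$ that does not depend on the site. Put $G_n=\mu_n(|T_n|)$. We claim that
$$P_k(G_n\le1/8)\to0\quad\text{along even }n.\tag{10}$$
By dominated convergence, we may fix $\zeta$ and $(z_l)$.

Call $(s_{1,i},\dots,s_{k-1,i},\tau_i,\tau_i')$ the type of site $i$. There are $J=2^{k+1}$ types. Let $\mathbf N$ be the vector of their counts on $\mathcal I_n$. For even $n$, its mean is $\hat n\pi$, where
$$\pi(s,\tau,\tau')=J^{-1}(1+\zeta\tau\tau'/4).$$

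Let $P'$ be the model with i.i.d. types of law $\pi$, and with the same rule for generating $(X_i,Y_i)$ from the type. Under $P'$ we have $\mathbb E(\tau'\mid s,\tau)=\zeta\tau/4$, so the response has density $\rho(\cdot-\zeta\tau/4)$ given $(s,\tau)$. The sign $\tau$ is determined by the $k$th ternary digit of the covariate. This digit is Lipschitz on the Cantor set, and extends to a Lipschitz function on $\mathbb R$. Thus $P'$ is an i.i.d. regression model with Laplace errors, whose regression function is Lipschitz and has absolute value $1/4$ on the design. By hypothesis, $P'(G_n\le1/8)\to0$.

We now compare the laws of $\mathbf N$, with constants that may depend on $k$. Under $P_k$ the types are finitely dependent, so
$$P_k(\|\mathbf N-\hat n\pi\|>A\sqrt{\hat n})\le C/A^2.$$
Given the Gaussian moving sums, the types are independent, and each takes every value with probability at least some $c>0$. Each type can therefore be generated as a uniform draw with probability $cJ$, and from a residual law otherwise. Outside an event of exponentially small probability, at least $cJ\hat n/2$ draws are uniform. A uniform multinomial law with $m$ trials has point masses $O(m^{-(J-1)/2})$. It follows that
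$$\max_vP_k(\mathbf N=v)\le C\hat n^{-(J-1)/2}.$$
On the other hand, Stirling's formula gives $P'(\mathbf N=v)\ge c_A\hat n^{-(J-1)/2}$ for all count vectors with $\|v-\hat n\pi\|\le A\sqrt{\hat n}$, when $n$ is large.

Since $G_n$ is symmetric in the observations, its conditional law given $\mathbf N$ is the same in both models. Hence
$$P_k(G_n\le1/8)\le C/A^2+(C/c_A)\,P'(G_n\le1/8).$$
Letting $n\to\infty$ and then $A\to\infty$ proves (10). Choose an even $m_k>m_{k-1}$ with $P_k(G_{m_k}\le1/8)\le2^{-k}$, and then choose $s_k$.

*Conclusion.* With probability at least $1-2^{1-k}$, all the fields $s_l$, $l\ge k$, are constant on $\mathcal I_{m_k}$. Taking $z_l=s_{l,(1,\dots,1)}$ couples the final model with $P_k$, and the two samples on $\mathcal I_{m_k}$ agree on this event. Therefore $\mathbb P(G_{m_k}>1/8)\ge1-3\cdot2^{-k}$. ∎

## References

[1] T.B. Armstrong, M. Kolesár, Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness, Econometrica 89 (2021) 1141–1177.

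[2] G. Biau, B. Cadre, Nonparametric spatial prediction, Stat. Inference Stoch. Process. 7 (2004) 327–349.

[3] J. Bourgain, Double recurrence and almost sure convergence, J. Reine Angew. Math. 404 (1990) 140–161.

[4] G. Cohen, M. Lin, A. Tempelman, Consistency of the LSE in linear regression with stationary noise, Colloq. Math. 100 (2004) 29–71.

[5] S. Dabo-Niang, C. Ternynck, A.-F. Yao, A new spatial regression estimator in the multivariate context, C. R. Acad. Sci. Paris, Ser. I 353 (2015), doi:10.1016/j.crma.2015.04.004.

[6] D.L. Donoho, Statistical estimation and optimal recovery, Ann. Stat. 22 (1994) 238–270.

[7] D.A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975) 100–118.

[8] M. Hallin, Z. Lu, L.T. Tran, Local linear spatial regression, Ann. Stat. 32 (2004) 2469–2500.

[9] H. Helson, On a theorem of Szegö, Proc. Amer. Math. Soc. 6 (1955) 235–242.

[10] I.A. Ibragimov, Y.A. Rozanov, Gaussian Random Processes, Springer, New York, 1978.

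[11] S.R. Kulkarni, S.E. Posner, Rates of convergence of nearest neighbor estimation under arbitrary sampling, IEEE Trans. Inf. Theory 41 (1995) 1028–1039.

[12] A.B. Nobel, Limits to classification and regression estimation from ergodic processes, Ann. Stat. 27 (1999) 262–273.

[13] P.M. Robinson, Asymptotic theory for nonparametric regression with spatial data, J. Econom. 165 (2011) 5–19.

[14] C.J. Stone, Consistent nonparametric regression, Ann. Stat. 5 (1977) 595–620.

[15] S. Yakowitz, L. Györfi, J. Kieffer, G. Morvai, Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences, J. Multivar. Anal. 71 (1999) 24–41.

[16] Y. Yang, Nonparametric regression with dependent errors, Bernoulli 7 (2001) 633–655.
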